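\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\mathbb{R}}}

\title{{\LARGE Composing Two Bisimulation Functions\\ by Elimination}\\
\vspace{0.5cm}
{\large\it Technical Note}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bisimulation function bounds the distance between two trajectories of a dynamical system. Girard proved that, for two subsystems in feedback satisfying the small gain condition $\gamma_1\gamma_2<\lambda_1\lambda_2$, a weighted sum of their bisimulation functions $V_1$, $V_2$ is a bisimulation function for the closed loop. Here $\lambda_i$ is the decay rate of $V_i$ and $\gamma_i$ is its input gain. This note gives a simpler proof. To each $V_i$ we add the multiple of the other function that cancels the coupling term, and we sum the results. This yields the single formula $(1+\gamma_2/\lambda_1)V_1+(1+\gamma_1/\lambda_2)V_2$, with no inequalities to solve, no case distinction and no rescaling. The same computation covers all the weights listed in Girard's statement.
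\end{abstract}

\section{Introduction}

A certificate for a large dynamical system is usually much harder to find than certificates for its parts. One therefore wants rules that assemble the former from the latter. For input-to-state stability, such a rule is the Lyapunov small gain theorem of Jiang, Mareels and Wang~\cite{JMW}. For bisimulation functions, which are due to Girard and Pappas~\cite{GP} and compare two trajectories with each other, it is Girard's composition theorem~\cite[Theorem~2]{G}. That theorem treats two subsystems in feedback under a small gain condition. It has been applied, for instance, to cardiac cell models~\cite{Islam}.

The proof in~\cite{G} differentiates a sum with unknown weights and obtains four inequalities on them. It then shows that these are feasible by inspecting three planar configurations. The other closely related argument is that of Dashkovskiy, Ito and Wirth~\cite[Lemma~3.1 and Proposition~3.3]{DIW}, who obtain the weights for a network with linear gains from the Perron--Frobenius theorem. Their method has been extended to infinite networks~\cite{Kawan} and, recently, to incremental Lyapunov functions in discrete time~\cite{Gatke}. Rungger and Zamani~\cite{RZ} compose simulation functions over networks with nonlinear gains, using a maximum instead of a sum.

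In this note, we show that for two subsystems the search for weights can be omitted. One elimination step decouples the two differential inequalities, after which it suffices to add them. The starting estimate is Girard's, and elimination is a classical device whose precedents are recalled after the proof. The contribution is the shorter route to the full statement, together with the formula it produces. Section~2 fixes the model. Section~3 recalls bisimulation functions and proves the composition theorem from the definitions alone.

\section{Interconnection of Dynamical Systems}

We use the setting of~\cite{G}. Norms are Euclidean and brackets denote concatenation of vectors. For $i=1,2$, the subsystem
$$
\Sigma_i:\ \dot x_i=f_i(x_i,u_i)
$$
has state $x_i\in\R^{n_i}$ and input $u_i=[v_i,w_i]$. Throughout the note, $j$ is the index other than $i$. The component $v_i\in\R^{n_j}$ is reserved for the state of the other subsystem, while $w_i\in\R^{q_i}$ remains free.

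\begin{definition}
Setting $v_1=x_2$ and $v_2=x_1$ gives the interconnection
$$
\Sigma:\quad \dot x_1=f_1(x_1,[x_2,w_1]),\qquad \dot x_2=f_2(x_2,[x_1,w_2]).
$$
\end{definition}

We abbreviate it as $\dot x=f(x,u)$, with state $x=[x_1,x_2]$ and input $u=[w_1,w_2]$.

\section{Composition of Bisimulation Functions}

We recall what has to be constructed and what it is good for, and then turn to the construction.

\subsection{Bisimulation functions}

Take any system $\dot x=f(x,u)$ with $x\in\R^n$, $u\in\R^m$. For a smooth function $V(x,x')$, write
$$
\dot V=\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial x'}f(x',u').
$$
This is a function of $(x,x',u,u')$.

\begin{definition}
A bisimulation function with rate $\lambda>0$ and gain $\gamma\ge0$ is a smooth map $V:\R^n\times\R^n\to[0,\infty)$ such that, for all $x,x',u,u'$,
\begin{align}
\|x-x'\|&\le V(x,x'), \label{eq:lower}\\
\dot V&\le-\lambda V(x,x')+\gamma\|u-u'\|. \label{eq:decay}
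\end{align}
\end{definition}

This is the definition of~\cite{G}; smoothness is relaxed at the end of the section. The next estimate, also from~\cite{G}, motivates the definition and is not needed later.

\begin{theorem}
Let $V$ be a bisimulation function with rate $\lambda$ and gain $\gamma$. Two trajectories $x(\cdot)$, $x'(\cdot)$ on $[0,t]$, driven by inputs $u(\cdot)$, $u'(\cdot)$, satisfy
$$
\|x(t)-x'(t)\|\le V(x(t),x'(t))\le e^{-\lambda t}V(x(0),x'(0))+\frac{\gamma}{\lambda}\|u-u'\|_\infty .
$$
\end{theorem}

\noindent{\it Proof}: By (\ref{eq:decay}), the derivative of $e^{\lambda\tau}V(x(\tau),x'(\tau))$ is at most $\gamma e^{\lambda\tau}\|u-u'\|_\infty$. Integrate over $[0,t]$ and use (\ref{eq:lower}).~$\blacksquare$

\subsection{The Composition Theorem by Elimination}

The following statement is \cite[Theorem~2]{G}, with the choice (\ref{eq:new}) added. A positive number divided by zero is read as $+\infty$.

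\begin{theorem}\label{th:main}
For $i=1,2$, let $V_i$ be a bisimulation function for $\Sigma_i$ with rate $\lambda_i$ and gain $\gamma_i$. Assume that
$$
\kappa=\frac{\gamma_1\gamma_2}{\lambda_1\lambda_2}<1 .
$$
Then $V(x,x')=\alpha_1V_1(x_1,x_1')+\alpha_2V_2(x_2,x_2')$ is a bisimulation function for the interconnection $\Sigma$ when
\begin{equation}\label{eq:new}
\alpha_1=1+\frac{\gamma_2}{\lambda_1},\qquad \alpha_2=1+\frac{\gamma_1}{\lambda_2}.
\end{equation}
The same holds for every pair of weights in Girard's list:
\begin{equation}\label{eq:list}
\left\{
\begin{array}{lll}
\gamma_2/\lambda_1<\alpha_1<\lambda_2/\gamma_1, & \alpha_2=1, & \text{if }\lambda_1\le\gamma_2,\\[2pt]
\gamma_1/\lambda_2<\alpha_2<\lambda_1/\gamma_2, & \alpha_1=1, & \text{if }\lambda_2\le\gamma_1,\\[2pt]
\alpha_1=1, & \alpha_2=1, & \text{otherwise.}
\end{array}
\right.
\end{equation}
\end{theorem}

\noindent{\it Proof}: Put $d=\|u-u'\|$ and $g_i=\gamma_i/\lambda_j$, so that $\kappa=g_1g_2$. Inside $\Sigma$, the inputs $[x_j,w_i]$ and $[x_j',w_i']$ of $\Sigma_i$ are at distance at most $\|x_j-x_j'\|+\|w_i-w_i'\|\le V_j+d$. Hence
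\begin{equation}\label{eq:coupled}
\dot V_i\le-\lambda_iV_i+\gamma_iV_j+\gamma_i d,\qquad i=1,2.
\end{equation}
Add $g_i$ times the inequality for $j$ to the inequality for $i$. The terms in $V_j$ cancel, and $W_i=V_i+g_iV_j$ satisfies
\begin{equation}\label{eq:decoupled}
\dot W_i\le-(1-\kappa)\lambda_iV_i+(\gamma_i+g_i\gamma_j)\,d .
\end{equation}
So any combination $V=s_1W_1+s_2W_2=\alpha_1V_1+\alpha_2V_2$ with $s_1,s_2>0$ obeys (\ref{eq:decay}):
$$
\dot V\le-(1-\kappa)(s_1\lambda_1V_1+s_2\lambda_2V_2)+\gamma d\le-\lambda V+\gamma d,
$$
where $\lambda=(1-\kappa)\min_i(s_i\lambda_i/\alpha_i)>0$ and $\gamma=\alpha_1\gamma_1+\alpha_2\gamma_2$. If $\alpha_1,\alpha_2\ge1$, it also obeys (\ref{eq:lower}), since then $V\ge V_1+V_2\ge\|x-x'\|$. The plain sum $W_1+W_2$ has the weights (\ref{eq:new}), which proves the first assertion.

The weights (\ref{eq:list}) are other instances of this construction. On each line we have $\alpha_j=1\le\alpha_i$ and $g_j<\alpha_i<1/g_i$, with $i=2$ on the second line and $i=1$ on the others. (The interval is nonempty because $\kappa<1$.) Thus
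$$
s_i=\frac{\alpha_i-g_j}{1-\kappa}>0,\qquad s_j=\frac{1-g_i\alpha_i}{1-\kappa}>0,
$$
and $s_iW_i+s_jW_j=\alpha_iV_i+V_j$.~$\blacksquare$

\bigskip

The proof shares (\ref{eq:coupled}) and the bound $V\ge V_1+V_2$ with~\cite{G}. What it removes is the feasibility problem for the weights, which is settled by three configurations in~\cite{G} and, for general networks, by Perron--Frobenius theory in~\cite{DIW}. Here the cancellation dictates the weights, they are automatically at least $1$, and the small gain condition appears as the sign of the coefficient in (\ref{eq:decoupled}). Zero gains need no separate treatment. The last paragraph of the proof serves only to recover the list (\ref{eq:list}) and plays no part in existence. Nothing is lost in the constants: since $(1-\kappa)s_i\lambda_i=\alpha_i\lambda_i-\alpha_j\gamma_j$, the values of $\lambda$ and $\gamma$ for given weights are exactly those found in~\cite{G}.

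The elimination step has classical precedents. Substituting one inequality into the other to produce the factor $1-\kappa$ is how the input-output small gain theorem is proved~\cite{Zames}. Absorbing a coupling term by a rescaled Lyapunov function of the driving subsystem is the usual treatment of cascades~\cite{ST}. In matrix terms, the coefficients of $W_1$ and $W_2$ are, up to positive factors, the rows of the inverse of
$\left(\begin{smallmatrix}\lambda_1&-\gamma_1\\-\gamma_2&\lambda_2\end{smallmatrix}\right)$,
and the nonnegativity of such inverses is a basic property of M-matrices~\cite{BP}. None of these results is invoked in the proof.

Finally, a word on smoothness. Suppose that $n\ge1$ and $f(x^*,u^*)=0$. Then (\ref{eq:decay}) forces $V(x^*,x^*)=0$. This is a minimum of $V$, so the gradient vanishes there, which contradicts (\ref{eq:lower}). For systems with an equilibrium one must therefore admit nonsmooth functions such as $\|x-x'\|$. To do so, let $V$ be locally Lipschitz and, as in~\cite{RZ}, read $\dot V$ as the upper Dini derivative
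$$
\limsup_{h\downarrow0}\frac{V(x+hf(x,u),\,x'+hf(x',u'))-V(x,x')}{h}.
$$
This derivative is subadditive and positively homogeneous in $V$, and our proof only adds differential inequalities with nonnegative coefficients. Theorem~\ref{th:main} and its proof thus hold unchanged for locally Lipschitz bisimulation functions.

\section{Conclusions}

Girard's composition theorem for two subsystems reduces to one cancellation. Under the condition $\gamma_1\gamma_2<\lambda_1\lambda_2$, the functions $V_1+(\gamma_1/\lambda_2)V_2$ and $V_2+(\gamma_2/\lambda_1)V_1$ add up to a bisimulation function for the interconnection. Every function allowed by the original statement is a positive combination of the same two.

\end{document}
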